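\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage[left=3cm,right=3cm,bottom=4cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\vx}{\bm{x}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vv}{\bm{v}}
\newcommand{\hvw}{\widehat{\bm{w}}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\tT}{\widetilde{T}}
\newcommand{\tmT}{\widetilde{\mathcal{T}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Generalization Bound for Adversarial Training under $\ell_0$-Bounded Attacks}
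\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Changing a few coordinates of an input is often enough to fool a classifier, and truncating the inner product is a known defense against such $\ell_0$-bounded attacks. Delgosha, Hassani, and Pedarsani proved that adversarial training of truncated linear classifiers generalizes for every data distribution. In this paper, we give a short proof of their theorem, with the same constants. The proof rests on two observations: (i) a truncated classifier is a monotone function of the votes of ordinary linear classifiers on subsets of the features; and (ii) the adversary can corrupt all the votes it can influence at the same time. It follows that the robust loss is a function of the clean votes and the support of the weight vector, and both are easy to count.
\end{abstract}

\section{Introduction}
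\label{sec:intro}

A classifier that is accurate on clean data may fail when its input is perturbed by an adversary. The usual remedy is adversarial training, in which the learner minimizes the worst-case loss over the allowed perturbations of each training sample. This procedure need not generalize, even for a hypothesis class of VC dimension one~\cite{MHS}. A guarantee for it must therefore use the structure of the classifier and of the attack.

We consider $\ell_0$-bounded attacks, where up to $k$ of the $d$ input coordinates are overwritten with arbitrary values. To defend against them, \cite{DHP21} and \cite{BDHP} use a truncated inner product, which discards the $k$ largest and the $k$ smallest summands, and analyze it for Gaussian mixtures. Subsequently, Delgosha, Hassani, and Pedarsani~\cite{DHP24} proved a distribution-independent generalization bound for adversarial training of these classifiers. Theirs is the only proof of that bound of which we are aware.

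Several general results on robust generalization are available, but they do not directly give this bound. Those of \cite{AKM} and \cite[Appendix~C]{BHKYC} concern finite perturbation sets. The recent optimal rates of \cite{Mon,HS} are attained by improper learners, and not by adversarial training itself. Quantifier elimination covers semialgebraic classifiers and perturbations~\cite{FMNRS}, but with $d$ parameters and $d$ features the resulting VC bound is at least cubic in $d$.

\medskip
\noindent\textbf{Summary of Contributions.}
\begin{itemize}
\item We reprove the main theorem of \cite{DHP24}, for the same range of parameters and with the same constants. The term $\binom d2$ in their bound turns out to be unnecessary (see Theorem~\ref{thm:main} in Section~\ref{sec:main}).
\item We replace the seven lemmas of their proof by two identities, each proved in a few lines (Lemmas~\ref{lem:vote} and~\ref{lem:attack} in Section~\ref{sec:formal}). We do not encode the order of the summands, we do not determine which coordinates the adversary should attack, and we need no case analysis.
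\end{itemize}

\section{Problem Formulation}
\label{sec:formulation}

The setting is that of \cite{DHP24}. Fix integers $0<k<d/2$. Given $\vw,\vx\in\reals^d$, let $u_{(1)}\le\dots\le u_{(d)}$ be the products $w_1x_1,\dots,w_dx_d$ in sorted order. The \emph{truncated inner product} is
\[
\langle\vw,\vx\rangle_k:=\sum_{i=k+1}^{d-k}u_{(i)},
\]
and the classifier with weights $\vw$ predicts $\sgn\langle\vw,\vx\rangle_k$. The adversary may replace $\vx$ by any point of $\mB_0(\vx,k)$, the set of vectors that differ from $\vx$ in at most $k$ coordinates. For a distribution $\mD$ on $\reals^d\times\{\pm1\}$, the robust loss and the robust error are
\[
\tT_{\vw,k}(\vx,y):=\max_{\vx'\in\mB_0(\vx,k)}\one{\sgn\langle\vw,\vx'\rangle_k\ne y},
\qquad
\mL_{\mD}(\vw,k):=\mathbb{E}_{(\vx,y)\sim\mD}\big[\tT_{\vw,k}(\vx,y)\big].
\]

\medskip
\noindent\textbf{Overview of Prior Results.}
The proof in \cite{DHP24} counts the loss patterns on $n$ samples by encoding each loss through the signs of linear forms in $\vw$. It uses $\binom d2$ pairwise differences to sort the products $w_jx_j$, and $\binom d{2k}$ subset sums to read off the prediction. To account for the adversary, it computes the extreme values of the truncated sum over the $\ell_0$ ball. These values may be unattainable when $\vw$ has zero entries. This leads to an analysis with four cases, one of which splits into three, and to a separate treatment of very sparse $\vw$.

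From \cite{DHP24} we keep the reduction to counting patterns and the idea of applying the Sauer--Shelah lemma to the subset sums. Our two identities also have antecedents. The first is an explicit instance of the representation of continuous piecewise linear functions by minima and maxima of their linear pieces; see Ovchinnikov~\cite{Ovc}. The second uses the fact that a sparse attack affects only those voters that see an attacked feature, which is the basis of the certified defenses in \cite{MIAS,LF,HL}. Those defenses allow for the worst case in which every such voter is corrupted. For our voters, which share one weight vector, that worst case is attained whenever the attacked weights are nonzero.

\medskip
\noindent\textbf{Adversarial Training.}
Given i.i.d.\ samples $(\vx_1,y_1),\dots,(\vx_n,y_n)$ from $\mD$, the learner outputs any
\begin{equation}
\label{eq:erm}
\hvw_n\in\argmin_{\vw\in\reals^d}\frac1n\sum_{i=1}^n\tT_{\vw,k}(\vx_i,y_i).
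\end{equation}
It is compared with a minimizer $\vw^\ast$ of $\mL_{\mD}(\cdot,k)$.

\medskip
\noindent\textbf{Notation.}
We write $[d]:=\{1,\dots,d\}$ and $\supp(\vw):=\{j\in[d]:w_j\ne0\}$. We set $\sgn a:=+1$ for $a\ge0$ and $\sgn a:=-1$ for $a<0$. The family of subsets of $[d]$ of size $d-2k$ is denoted by $\mS$, and $m:=|\mS|=\binom d{2k}$. A function is \emph{monotone} if it is nondecreasing in each argument. Logarithms are natural.

\section{Main Results}
\label{sec:main}

This section states the theorem and describes the idea of the proof. The complete argument is in Section~\ref{sec:formal} and Appendix~\ref{app:main}.

\begin{thm}
\label{thm:main}
Let $\mD$ be any distribution on $\reals^d\times\{\pm1\}$, and let $0<k<d/2$, $n>d+1$, and $\delta\in(0,1)$. With probability at least $1-\delta$, the output of~\eqref{eq:erm} satisfies
\[
\mL_{\mD}(\hvw_n,k)\le\mL_{\mD}(\vw^\ast,k)
+c\sqrt{\frac{d\log\frac{en\binom d{2k}}{d}}{n}}
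+5\sqrt{\frac{2\log\frac8\delta}{n}},
\]
where $c=2\sqrt{2+2\log2}$.
\end{thm}

Enlarging $\binom d{2k}$ to $\binom d{2k}+\binom d2$ gives \cite[Theorem~1]{DHP24}, with the value of $c$ obtained there.

We rely on two textbook facts, both of which are also used in \cite{DHP24}. For a class $\mG$ of $\{0,1\}$-valued functions, the \emph{growth function} $\Pi_{\mG}(n)$ is the maximum, over points $z_1,\dots,z_n$, of the number of distinct vectors $(g(z_1),\dots,g(z_n))$ with $g\in\mG$. The first fact is the Rademacher bound for empirical risk minimization combined with Massart's lemma. The second is the Sauer--Shelah lemma for homogeneous halfspaces.

\begin{fact}[{\cite[Theorem~26.5 and Lemma~26.8]{SB}}]
\label{fact:erm}
Fix $g^\ast\in\mG$, and let $\widehat g\in\mG$ minimize the empirical mean over $n$ i.i.d.\ samples from $\mD$. With probability at least $1-\delta$,
\[
\mathbb{E}_{z\sim\mD}[\widehat g(z)]\le\mathbb{E}_{z\sim\mD}[g^\ast(z)]
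+2\sqrt{\frac{2\log\Pi_{\mG}(n)}{n}}+5\sqrt{\frac{2\log\frac8\delta}{n}}.
\]
\end{fact}

\begin{fact}[{\cite[Theorem~9.2 and Lemma~6.10]{SB}}]
\label{fact:sauer}
Given $N>d+1$ linear forms $\lambda_1,\dots,\lambda_N$ on $\reals^d$, the vector $(\sgn\lambda_1(\vw),\dots,\sgn\lambda_N(\vw))$ takes at most $(eN/d)^d$ values as $\vw$ ranges over $\reals^d$.
\end{fact}

By Fact~\ref{fact:erm}, our task is to bound the growth function of $\tmT_{d,k}:=\{\tT_{\vw,k}:\vw\in\reals^d\}$. We first deal with truncation, and then with the adversary.

\subsection{Truncation as Voting}

Regard each $S\in\mS$ as a voter that applies the weights $\vw$ to the features in $S$, without truncation. The votes form the vector $\vv(\vw,\vx)\in\{\pm1\}^{\mS}$ with entries
\begin{equation}
\label{eq:votes}
v_S(\vw,\vx):=\sgn\sum_{j\in S}w_jx_j.
\end{equation}
Lemma~\ref{lem:vote} shows that the truncated classifier equals $F(\vv(\vw,\vx))$ for a monotone function $F$ that depends only on $d$ and $k$. No other property of truncation is used.

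\begin{example}
\label{ex:median}
For $d=3$ and $k=1$, the truncated inner product is the median of $w_1x_1$, $w_2x_2$, $w_3x_3$. The votes are the signs of these three numbers, and $F$ is the majority.
\end{example}

\subsection{Bounds on \texorpdfstring{$\Pi_{\tmT_{d,k}}(n)$}{the Growth Function}}

Suppose that the adversary controls a set $A\subseteq\supp(\vw)$ of coordinates. It cannot affect the voters disjoint from $A$. By moving the coordinates in $A$ far enough, it makes all the other voters wrong at once, and since $F$ is monotone it can do no better. The robust loss is therefore determined by the label, the clean votes, and $\supp(\vw)$ (Lemma~\ref{lem:attack}).

\begin{example}
In Example~\ref{ex:median}, take $\vx=(-1,0,0)$ and $y=+1$. The weights $(1,1,1)$ and $(1,0,0)$ both give the votes $(-1,+1,+1)$. For the former, the adversary overturns the majority by making $x_2$ negative. For the latter, it can reach only the first voter, and fails. Thus the votes alone do not determine the robust loss.
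\end{example}

We simply record the support along with the votes. This multiplies the number of patterns by at most $2^d$, which adds only $d\log2$ to the logarithm of the growth function.

\section{Formal Analysis}
\label{sec:formal}

\subsection{A Voting Formula for Truncated Inner Products}

Define the monotone function $F:\{\pm1\}^{\mS}\to\{\pm1\}$ by
\[
F(\vv):=\min_{\substack{R\subseteq[d]\\|R|=d-k}}\ \max_{\substack{S\in\mS\\S\subseteq R}}v_S.
\]

\begin{lem}
\label{lem:vote}
For all $\vw,\vx\in\reals^d$, we have $\sgn\langle\vw,\vx\rangle_k=F(\vv(\vw,\vx))$.
\end{lem}

\begin{proof}
Put $u_j:=w_jx_j$. Since $\sgn$ is nondecreasing, it commutes with finite minima and maxima, so it suffices to show that
\[
\sum_{i=k+1}^{d-k}u_{(i)}=\min_{\substack{R\subseteq[d]\\|R|=d-k}}\ \max_{\substack{S\in\mS\\S\subseteq R}}\ \sum_{j\in S}u_j.
\]
Both sides are symmetric in the $u_j$, so assume $u_1\le\dots\le u_d$. For $R=\{r_1<\dots<r_{d-k}\}$, the inner maximum is $\sum_{i=k+1}^{d-k}u_{r_i}$. As $r_i\ge i$, this is at least $\sum_{i=k+1}^{d-k}u_i$, with equality for $R=\{1,\dots,d-k\}$.
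\end{proof}

\subsection{A Growth Bound for the Robust Loss}

\begin{prop}
\label{prop:growth}
If $n>d+1$, then $\Pi_{\tmT_{d,k}}(n)\le2^d(enm/d)^d$.
\end{prop}

To prove this, we express the robust loss through the clean votes. For $\vv\in\{\pm1\}^{\mS}$, $A\subseteq[d]$, and $y\in\{\pm1\}$, let $\vv^{A,y}$ be the vector obtained from $\vv$ by setting $v_S$ to $-y$ for every $S$ that meets $A$.

\begin{lem}
\label{lem:attack}
Let $\vw,\vx\in\reals^d$, $y\in\{\pm1\}$, and $\vv:=\vv(\vw,\vx)$. Then
\[
\tT_{\vw,k}(\vx,y)=\max_{\substack{A\subseteq\supp(\vw)\\|A|\le k}}\one{F(\vv^{A,y})=-y}.
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:vote}, the left side is $1$ exactly when $F(\vv(\vw,\vx'))=-y$ for some $\vx'\in\mB_0(\vx,k)$.

Given such an $\vx'$, let $A:=\{j:w_jx'_j\ne w_jx_j\}$. Then $A\subseteq\supp(\vw)$ and $|A|\le k$. Voters disjoint from $A$ cast the same vote at $\vx$ and at $\vx'$, so $\vv^{A,y}$ is obtained from $\vv(\vw,\vx')$ by setting some entries to $-y$. Since $F$ is monotone, $F(\vv^{A,y})=-y$.

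Conversely, let $A\subseteq\supp(\vw)$ satisfy $|A|\le k$ and $F(\vv^{A,y})=-y$. For $t>0$, define $\vx'\in\mB_0(\vx,k)$ by $x'_j:=x_j-tyw_j$ for $j\in A$ and $x'_j:=x_j$ otherwise. For every $S\in\mS$,
\[
\sum_{j\in S}w_jx'_j=\sum_{j\in S}w_jx_j-ty\sum_{j\in S\cap A}w_j^2.
\]
The last sum is positive if $S$ meets $A$ and zero otherwise. Hence, for $t$ large enough, $\vv(\vw,\vx')=\vv^{A,y}$, and so $F(\vv(\vw,\vx'))=-y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Fix $(\vx_1,y_1),\dots,(\vx_n,y_n)$. By Lemma~\ref{lem:attack}, the pattern $(\tT_{\vw,k}(\vx_i,y_i))_{i\le n}$ is determined by $\supp(\vw)$ and the $nm$ votes $v_S(\vw,\vx_i)$. There are $2^d$ possible supports. By~\eqref{eq:votes}, the votes are the signs of $nm>d+1$ fixed linear forms in $\vw$, so by Fact~\ref{fact:sauer} they jointly take at most $(enm/d)^d$ values.
\end{proof}

Theorem~\ref{thm:main} follows by inserting this bound into Fact~\ref{fact:erm}; the arithmetic is in Appendix~\ref{app:main}.

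\section{Conclusion}

We derived the generalization bound of \cite{DHP24} by viewing the truncated classifier as a monotone voting rule. The proofs of Lemma~\ref{lem:attack} and Proposition~\ref{prop:growth} use neither the particular form of $F$ and $\mS$ nor the equality of the attack budget and the truncation level. The same bound therefore holds for every attack budget and every fixed monotone rule on a family of $m\ge1$ feature subsets with votes as in~\eqref{eq:votes}, with $m$ in place of $\binom d{2k}$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Since $nm>d$, we have $\log(enm/d)\ge1$. Proposition~\ref{prop:growth} then gives
\[
\log\Pi_{\tmT_{d,k}}(n)\le d\log2+d\log\frac{enm}{d}\le(1+\log2)\,d\log\frac{enm}{d}.
\]
Apply Fact~\ref{fact:erm} with $\mG=\tmT_{d,k}$, $\widehat g=\tT_{\hvw_n,k}$, and $g^\ast=\tT_{\vw^\ast,k}$. With probability at least $1-\delta$,
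\[
\mL_{\mD}(\hvw_n,k)\le\mL_{\mD}(\vw^\ast,k)
+2\sqrt{2+2\log2}\,\sqrt{\frac{d\log\frac{enm}{d}}{n}}
+5\sqrt{\frac{2\log\frac8\delta}{n}}.
\]
As $m=\binom d{2k}$, this is the claimed bound. \qed

\end{document}
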